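# Generalized Ordinal Pattern Dependence: A Limit Theorem in Total Variation with the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of coincident generalized ordinal patterns in two time series is known to be asymptotically normal if the coefficients of absolute regularity satisfy $\sum\beta(\ell)^{1/2}<\infty$. We approximate its law in total variation, under a weaker assumption. If $\sum\ell^\delta\beta(\ell)<\infty$ for some $\delta\in(0,1]$ and the limit variance is positive, the law is within $o(N^{-\delta/2})$ of an explicit Edgeworth approximation with periodic weights. In particular, the original assumption gives the rate $N^{-1/2}$ in total variation, with its exact constant. No Markov, smoothness or aperiodicity condition is needed. Examples show that the exponent $\min(\delta,1)/2$ is optimal for every $\delta>0$.

## 1. Introduction

In [20], Schnurr and Fischer extended ordinal pattern analysis [1, 19] to data with ties, such as flood classes. The *generalized pattern* $\Psi(x^1,\dots,x^n)$ replaces each entry by its rank among the distinct values of the vector. For example, $\Psi(5,5,9,2)=(2,2,3,1)$. The finite set of these patterns is called $T_n$.

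Let $Z_k=(X_k,Y_k)$ be stationary. Let $S_N$ count those of the first $N$ windows of length $n$ in which $X$ and $Y$ show the same pattern, and let $p$ be the probability of such a coincidence. The main limit theorem [20, Theorem 3.3] states that
$$\sum_\ell\beta(\ell)^{1/2}<\infty\quad\Longrightarrow\quad \sqrt N\,(S_N/N-p)\to\mathcal N(0,\sigma^2).$$
It gives no rate, and it does not approximate $\mathbb P(S_N\in B)$ for general sets $B$. Three kinds of sharper results are available for dependent sums.

a) *Rates in weaker metrics.* Tikhomirov [23] obtained $N^{-1/2}\log^2N$ in the Kolmogorov metric under exponential strong mixing. The rate $N^{-1/2}$ is known for Markov chains [4], uniformly mixing sequences [16] and functions of i.i.d. sequences [14]. For bounded strongly mixing sequences, $\sum k\alpha(k)<\infty$ gives $N^{-1/2}$ in the Wasserstein metric [6], and $\sum k^2\alpha(k)<\infty$ gives $N^{-1/3}$ in the Kolmogorov metric [5].

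b) *Total variation bounds by Stein's method* [2, 8, 18]. The closest result to ours is that of Barbour and Lindvall [2]. They obtain $O(N^{-1/2})$ for sums driven by a finite Markov chain, under an aperiodicity condition.

c) *Lattice Edgeworth expansions*, under spectral assumptions [9] or, with periodic correction terms, for uniformly elliptic Markov chains [7].

The bounds in a) do not control total variation. The approach in b) needs a separate bound on the distance between the laws of $S_N$ and $S_N+1$. That bound, like the results in c), comes from structure which a general mixing process does not have.

Here, we show that *stationarity and absolute regularity suffice*. Theorem 3.1 is a one-term Edgeworth expansion in total variation, and Theorem 4.2 shows that its error exponent cannot be improved. To our knowledge, these results are also new for general bounded integer-valued sequences, to which the proofs apply without change.

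We write $\varphi$ for the standard normal density, $V^\circ=V-\mathbb EV$, and $|\cdot|_r$ for the norm of $\ell^r(\mathbb Z)$. The Fourier series of a sequence $F$ is $\hat F(t)=\sum_xF(x)e^{itx}$. Constants $c,C>0$ may depend on the process and may change between lines.

Section 2 constructs the approximation, Section 3 contains the limit theorem and its proof, and Section 4 gives the examples.

## 2. Methodology

### 2.1. Scores and Absolute Regularity

Fix $f:T_n\times T_n\to\mathbb Z$ and put
$$\xi_j=f\big(\Psi(X_j,\dots,X_{j+n-1}),\Psi(Y_j,\dots,Y_{j+n-1})\big),\qquad S(j,k]=\sum_{j<l\le k}\xi_l,\qquad S_k=S(0,k].$$
The choice $f(\mathbf t,\mathbf u)=1_{\{\mathbf t=\mathbf u\}}$ gives the coincidence count. Other choices give the anti-monotone count, the count of a single pattern, and four times the summed weighted score of [20].

We work on the two-sided path space of $\xi$, with shift $\theta$. Let $\mathcal P_j=\sigma(\xi_l:l\le j)$ and $\mathcal G_j=\sigma(\xi_l:l>j)$, both completed. Let $\beta_k$ be the total variation distance between the joint law of $(\xi_l)_{l\le0}$ and $(\xi_l)_{l>k}$ and the product of its marginals. Then $\beta_k\le\beta(k+2-n)$ for $k\ge n$, where $\beta(\cdot)$ belongs to $Z$. In Sections 2 and 3 we assume, for some $\delta\in(0,1]$,
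$$\sum_k k^\delta\beta_k<\infty,\qquad \sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_j)>0. \tag{1}$$
Hence $\beta_k=o(k^{-1-\delta})$, both tail fields are trivial, and every eigenfunction of $\theta$ is constant. Put $\mu=\mathbb E\xi_1$.

A random element *lives on* $(j,k]$ if it is $\mathcal G_j\cap\mathcal P_k$-measurable. By induction we have the following rule, which we call *decoupling*. If $r$ random elements live on intervals separated by gaps of length at least $k$, their joint law is within $(r-1)\beta_k$ of the product law.

The next three facts hold for $\xi$. They also hold, with the same $\sigma$-fields, for the shifts of any bounded integer variable living on $(0,1]$.

*Moments.* There are constants $v_0,\kappa$, both taken to be $0$ if $\delta<1$, such that
$$\mathbb E(S_k^\circ)^2=k\sigma^2-v_0+o(k^{1-\delta}),\quad \mathbb E(S_k^\circ)^3=k\kappa+o(k^{2-\delta}),\quad \mathbb E(S_k^\circ)^4\le Ck^{3-\delta}. \tag{2}$$
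The first two statements follow by dominated convergence from $|\mathbb E\xi_0^\circ\xi_j^\circ|\le C\beta_{j-1}$ and $|\mathbb E\xi_0^\circ\xi_j^\circ\xi_{j+l}^\circ|\le C\beta_{\max(j,l)-1}$. The third follows from the standard bound $Ck^2+Ck\sum_{j\le k}j^2\beta_j$ [17, Chapter 2].

*Tails.* Uniformly in $u\ge1$,
$$\mathbb P\Big(\max_{j\le N}|S_j^\circ|>u\sqrt N\Big)\le Ce^{-cu}+o(N^{-\delta/2}). \tag{3}$$
Indeed, take blocks of length $k=\lceil\sqrt N\rceil$. Decouple the odd and the even blocks separately, at cost $C\sqrt N\beta_k$, and apply Bernstein's maximal inequality.

*A kernel.* Fix $m$. Let $\mathbb P^*$ be the law under which $\omega^-=(\xi_l)_{l\le0}$ and $\omega^+=(\xi_l)_{l>m}$ keep their distributions but are independent. The minimum of $\mathbb P^*$ and the true joint law has a density $1-\Theta_m$ with respect to the true law, where $0\le\Theta_m\le1$ and $\mathbb E\Theta_m=\beta_m$. Splitting this minimum according to the value of $S_m$ gives, for bounded $F(\omega^-,\omega^+)$,
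$$\mathbb E[e^{itS_m}F]=\mathbb E^*\Big[\sum_ye^{ity}h_yF\Big]+\mathbb E[\Theta_me^{itS_m}F]. \tag{4}$$
Here the $h_y\ge0$ are finitely many functions with $\sum_yh_y\le1$. Let $H_{m,t}:L^2(\mathcal P_0)\to L^2(\mathcal G_m)$ be the integral operator with kernel $\sum_ye^{ity}h_y$. Its Hilbert–Schmidt norm is at most $1$. Define
$$\rho_m(t)=\sup\big|\mathbb E[g\,e^{itS_m}g']\big|,$$
where $g$ is $\mathcal P_0$-measurable, $g'$ is $\mathcal G_m$-measurable, and $|g|,|g'|\le1$. This quantity is continuous in $t$ and nonincreasing in $m$. The operator $H_{m,t}$ has norm at most $1$ from $L^1$ to $L^\infty$, and at most $\rho_m(t)+\beta_m$ from $L^\infty$ to $L^1$. By the Riesz–Thorin theorem,
$$\|H_{m,t}\|_{L^2\to L^2}\le(\rho_m(t)+\beta_m)^{1/2}. \tag{5}$$

### 2.2. The Period of the Scores

Ties can create arithmetic effects. Let $n=2$, let $Y$ be constant, and let $X$ be i.i.d. Bernoulli$(1/3)$. The number of non-coincidences is even exactly when $X_1=X_{N+1}$, which has probability $5/9$. So a discretized normal law cannot approximate $S_N$ in total variation.

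The next result isolates all effects of this kind. Such a dichotomy is classical in the spectral approach [10]; here we derive it from mixing.

**Proposition 2.1.** *There are integers $d\ge1$ and $c_0$, and a $\mathcal P_0\cap\mathcal G_0$-measurable variable $U_0\in\{0,\dots,d-1\}$, with the following properties. With $U_j=U_0\circ\theta^j$, the reduced scores*
$$\tilde\xi_j=(\xi_j-c_0-U_j+U_{j-1})/d$$
*are integers. For every $\varepsilon>0$ there is an $A$ such that their coefficients satisfy*
$$\tilde\rho_m(t)\le\varepsilon\quad\text{whenever } |t|\le\pi \text{ and } mt^2\ge A. \tag{6}$$

*Proof.* Let $\mathcal R$ be the set of real $t$ such that
$$e^{it\xi_1}=\lambda\,(u\circ\theta)/u \tag{7}$$
for a constant $\lambda$ and a $\mathcal P_0\cap\mathcal G_0$-measurable $u$, both of modulus one. It is a group containing $2\pi$, and $\rho_m=1$ on $\mathcal R$.

First, we show that $\rho_m(t)\to0$ for $t\notin\mathcal R$. Suppose that the limit is positive, and fix $k$ with $\beta_k$ smaller than the limit. The closed spaces $V_j=e^{itS(-j,0]}L^2(\mathcal P_{-j})$ decrease, and (4) gives
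$$\rho_{j+k}(t)\le\|H_{k,t}|_{V_j}\|+\beta_k .$$
If $V=\bigcap_jV_j$ were $\{0\}$, this norm would tend to $0$, because $H_{k,t}$ is compact. So $V\ne\{0\}$.

For $u,u'\in V$, the product $u\overline{u'}$ is tail measurable and hence constant. Thus $V$ is spanned by one function $u$ of modulus one. Since $e^{it\xi_0}(u\circ\theta^{-1})\in V$, equation (7) holds with this $\mathcal P_0$-measurable $u$. Reversing time gives a $\mathcal G_0$-measurable solution $u''$, possibly with another $\lambda$. The ratio $u/u''$ is an eigenfunction of $\theta$, hence constant. Therefore $t\in\mathcal R$.

Next, deleting $k$ summands at both ends and decoupling gives
$$\rho_{l+2k}(t)\le|\mathbb Ee^{itS_l}|+C\beta_k+Ck|t|.$$
Take $l=\lceil A'/t^2\rceil$. By the central limit theorem for bounded sequences with summable mixing coefficients [12], the first term tends to $e^{-\sigma^2A'/2}$ as $t\to0$. Choosing $k$ and $A'$ large proves the bound in (6) for $\rho_m$ on some set $0<|t|\le t_0$. In particular, $\mathcal R$ is discrete, so $\mathcal R=(2\pi/d)\mathbb Z$ for some $d$.

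Take $t=2\pi/d$ in (7) and raise both sides to the power $d$. It follows that $u^d$ is constant and $\lambda^d=1$. After normalizing $u$, we can write $u=e^{2\pi iU_0/d}$ and $\lambda=e^{2\pi ic_0/d}$. Hence $\tilde\xi_1$ is an integer.

The variable $\tilde\xi_1$ is bounded and lives on $(0,1]$, and the limit variance of $\tilde\xi$ is $\sigma^2/d^2$. So both arguments above apply to $\tilde\xi$. If $t$ belongs to its group, then $t/d\in\mathcal R$, that is, $t\in2\pi\mathbb Z$. By Dini's theorem, $\tilde\rho_m\to0$ uniformly on $t_0\le|t|\le\pi$. This proves (6). ∎

### 2.3. The Approximation

Let $p_y=\mathbb P(U_0=y)$. For $p_y>0$, put
$$M^+(y)=\sum_{j\ge1}\mathbb E(\xi_j^\circ\mid U_0=y),\qquad M^-(y)=\sum_{j\le0}\mathbb E(\xi_j^\circ\mid U_0=y).$$
With sums over all $y,y'$ such that $y'-y\equiv x\pmod d$, define the $d$-periodic functions
$$w(x)=d\sum p_yp_{y'},\qquad w_1(x)=d\sum p_yp_{y'}\big(M^+(y)+M^-(y')\big).$$
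For $x\in\mathbb Z$ and $z=(x-N\mu)/(\sigma\sqrt N)$, set
$$Q_N(x)=\frac{\varphi(z)}{\sigma\sqrt N}\left[w(x-c_0N)\Big(1+\frac{\kappa(z^3-3z)}{6\sigma^3\sqrt N}\Big)+w_1(x-c_0N)\frac{z}{\sigma\sqrt N}\right].$$
If $d=1$, then $w=1$ and $w_1=0$, and $Q_N$ is the usual Edgeworth density.

## 3. Limit Theorems

**Theorem 3.1.** *Let $(Z_k)$ be stationary with $\sum_\ell\ell^\delta\beta(\ell)<\infty$ for some $\delta\in(0,1]$, and let $\sigma>0$. Then*
$$\sum_{x\in\mathbb Z}\big|\mathbb P(S_N=x)-Q_N(x)\big|=o(N^{-\delta/2}).$$

If $\sigma=0$, then $S_N^\circ/\sqrt N\to0$ in $L^2$, so there is no Gaussian density to compare with. Since $\ell\beta(\ell)^{1/2}\le\sum_j\beta(j)^{1/2}$, the assumption of [20] implies ours with $\delta=1$.

**Corollary 3.2.** *If $\sigma>0$ and $\sum\ell\beta(\ell)<\infty$, in particular if $\sum\beta(\ell)^{1/2}<\infty$, then*
$$\sqrt N\sum_x\Big|\mathbb P(S_N=x)-w(x-c_0N)\frac{\varphi(z)}{\sigma\sqrt N}\Big|\longrightarrow\frac1d\sum_{y=0}^{d-1}\int\Big|w(y)\frac{\kappa(z^3-3z)}{6\sigma^3}+w_1(y)\frac z\sigma\Big|\varphi(z)\,dz .$$
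*For $d=1$, the limit is $|\kappa|(1+4e^{-3/2})/(3\sqrt{2\pi}\,\sigma^3)$.*

*Proof.* Apply Theorem 3.1 and take Riemann sums on each residue class. ∎

The last constant is the one found by Sirazhdinov and Mamatov [22] for densities of i.i.d. sums.

The rest of this section proves Theorem 3.1. **Until the last step we work with the reduced scores and omit the tildes.** Thus (6) holds for $\rho_m$. Let $a,b$ range over the finite family consisting of the constant $1$ and the functions $1_{\{y\}}/p_y$. Put
$$\phi^{ab}_m(t)=\mathbb E\big[a(U_0)b(U_m)e^{itS_m^\circ}\big],\qquad\phi_m=\phi_m^{11}.$$

### 3.1. Low Frequencies

For a compact set $I\subset\mathbb R$, let $\|\phi\|_I$ be the infimum of the total variation norms of complex measures on $\mathbb R$ whose Fourier transform equals $\phi$ on $I$. This is a Banach algebra norm, and characteristic functions have norm at most $1$. If $I\subset[-\tau,\tau]$, then $\|t\|_I\le C\tau$ by scaling. Taylor's formula with integral remainder therefore gives
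$$\Big\|e^{itx}-\sum_{j<r}\frac{(itx)^j}{j!}\Big\|_I\le C_r(\tau|x|)^r. \tag{8}$$
Let also $\tau\le1$, and let $\chi$ be supported in $I$ with $|\chi^{(j)}|\le C_j\tau^{-j}$ for all $j$. Its inverse Fourier transform is bounded by $C_q\tau(1+\tau|x|)^{-q}$ for every $q$. Hence
$$\hat F=\chi\phi\ \text{ on }[-\pi,\pi]\quad\Longrightarrow\quad|F|_1\le C\|\phi\|_I. \tag{9}$$

Put $I_\tau=\{\tau/4\le|t|\le\tau\}$ and $h(t)=-\sigma^2t^2/2-i\kappa t^3/6$. Further, let
$$\mu_a^+=\sum_{j\ge1}\mathbb E[a(U_0)\xi_j^\circ],\qquad\mu_b^-=\sum_{j\le0}\mathbb E[b(U_0)\xi_j^\circ],\qquad\gamma_m^{ab}(t)=e^{mh(t)+it(\mu_a^++\mu_b^-)}.$$

**Lemma 3.3.** *(a) For every $A\ge1$, as $\tau\to0$,*
$$\max_{1\le m\tau^2\le A}\|\phi_m^{ab}-\gamma_m^{ab}\|_{[-\tau,\tau]}=o(\tau^\delta).$$
*(b) There is $\varepsilon_\tau=o(\tau^\delta)$ such that, for small $\tau$ and all $m\ge\tau^{-2}$,*
$$\|\gamma_m^{ab}\|_{I_\tau}\le Ce^{-cm\tau^2},\qquad\|\phi_m^{ab}-\gamma_m^{ab}\|_{I_\tau}\le\frac{\varepsilon_\tau}{m\tau^2}+C\tau^{4\delta/3}.$$

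The recursion used for (a) is of the type introduced by Tikhomirov [23] and Heinrich [11].

*Proof.* (a) Fix $\eta\in(0,1)$, and put $k=\lceil\eta/\tau\rceil$ and $\varepsilon=\eta^2\tau^{1+\delta}$. The $O$-terms refer to $\|\cdot\|_{[-\tau,\tau]}$. They hold for $\tau$ small in terms of $\eta$, with constants independent of $\eta$. Note that $\beta_k=O(\varepsilon)$. With $\gamma'_j=e^{jh+v_0t^2/2}$, (2) and (8) give
$$\phi_j=1+jh+v_0t^2/2+O(\varepsilon)=\gamma_j'+O(\varepsilon),\qquad k\le j\le5k. \tag{10}$$

Write $E_j=e^{itS_j^\circ}$ and $\zeta_r=E_{m+(5-r)k}/E_{m+(4-r)k}-1$ for $1\le r\le4$. Then
$$E_{m+4k}=E_{m+3k}+\zeta_1E_{m+2k}+\zeta_1\zeta_2E_{m+k}+\zeta_1\zeta_2\zeta_3E_m+\zeta_1\zeta_2\zeta_3\zeta_4E_m .$$
Each of the three middle terms on the right contains a gap of length $k$. The last term has expected norm at most $C\tau^4k^{3-\delta}=O(\varepsilon)$. Hence
$$\phi_{m+4k}=\phi_{m+3k}+c_1\phi_{m+2k}+c_2\phi_{m+k}+c_3\phi_m+O(\varepsilon), \tag{11}$$
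where $c_r=\mathbb E[\zeta_1\cdots\zeta_r]=O(k\tau^2)$ does not depend on $m$.

By (10), $\gamma'$ satisfies (11) at $m=k$. Multiply that relation by $e^{(m-k)h}$, whose norm is at most $e^{Cm\tau^3}$. This shows that $\gamma'$ satisfies (11) for all $k\le m\le A/\tau^2$. So each step of length $k$ multiplies the largest error $\|\phi_j-\gamma_j'\|$ by at most $1+Ck\tau^2$ and adds $C\varepsilon$. There are at most $A/(k\tau^2)$ steps. Therefore
$$\phi_m=e^{mh}+O(\eta\tau^\delta),\qquad k\le m\le A/\tau^2 .$$

To include $a$, expand the first two blocks of length $k$ in the same way. This gives
$$\phi_m^{ab}=\phi_{m-k}^{1b}+\mathbb E[a(U_0)(E_k-1)]\,\phi^{1b}_{m-2k}+O(k\tau^2+\beta_k)=\phi_{m-k}^{1b}+it\mu_a^+\phi_{m-2k}^{1b}+O(\eta\tau).$$
Treat $b$ likewise at the right end. Since $e^{kh}=1+O(\eta\tau)$, we obtain $\phi_m^{ab}=\gamma_m^{ab}+O(\eta\tau^\delta)$. As $\eta$ is arbitrary, (a) follows.

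(b) All norms now refer to $I_\tau$. By scaling,
$$\|e^{mh}\|\le e^{Cm\tau^3}\,\big\|e^{-m\tau^2\sigma^2t^2/2}\big\|_{I_1}.$$
Multiplying the last function by a smooth cutoff that equals $1$ on $I_1$ and vanishes near $0$ gives the first bound.

For the second, let $k=\lceil\tau^{-2/3}\rceil$ and $m\tau^2\ge4$. Split $(0,m]$ into three blocks of lengths $m_1,m_2,m_3\ge m/4$, separated by two gaps of length $k$. Let $1+\zeta$ and $1+\zeta'$ be the factors of $E_m$ belonging to the gaps. Insert
$$(1+\zeta)(1+\zeta')=(1+\zeta)+(1+\zeta')-1+\zeta\zeta'$$
and decouple. Since $k\tau^2+\beta_k\le C\tau^{4\delta/3}$, we get
$$\phi_m^{ab}=\phi^{a1}_{m_1+k+m_2}\phi^{1b}_{m_3}+\phi^{a1}_{m_1}\phi^{1b}_{m_2+k+m_3}-\phi^{a1}_{m_1}\phi_{m_2}\phi^{1b}_{m_3}+O(\tau^{4\delta/3}).$$
The same identity holds for $\gamma$, where the error is $\gamma^{ab}_{m-2k}(1-e^{kh})^2$.

Let $e_m=\max_{a,b}\|\phi_m^{ab}-\gamma_m^{ab}\|$ and $e_m^*=\max_{m/4\le j<m}e_j$. Every product above has at least two factors, so
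$$e_m\le C_1e_m^*\big(e_m^*+e^{-cm\tau^2}\big)+C_1\tau^{4\delta/3}.$$
Choose $A\ge4$ with $C_1e^{-cA}\le1/16$, and put $\varepsilon_\tau=A\max_{1\le j\tau^2\le A}e_j$. This is $o(\tau^\delta)$ by (a). The bound
$$e_m\le\varepsilon_\tau/(m\tau^2)+2C_1\tau^{4\delta/3}$$
holds for $1\le m\tau^2\le A$. It follows for larger $m$ by induction: for small $\tau$, the induction hypothesis gives $C_1e_m^*\le1/16$, and hence $e_m\le e_m^*/8+C_1\tau^{4\delta/3}$. ∎

### 3.2. Averaging over Shifted Samples

Fix $a$ and $0<|t|\le\pi$. Put $y_j=a(U_j)e^{itS_j^\circ}$, where $S_j=-S(j,0]$ for $j<0$. Then $\mathbb E[\overline{y_j}\,y_{j+l}]=\phi_l^{aa}(t)$. Let $\lambda_m$ be the operator norm of the Gram matrix of $m$ consecutive $y_j$.

**Lemma 3.4.** *There is an $A$ such that, with $m_0=\lceil A/t^2\rceil$ and uniformly in $t$,*
$$\lambda_m\le Cm_0(m/m_0)^{1/8}\quad(m\ge m_0),\qquad\sum_{l\ge0}|\phi_l^{aa}(t)|^2\le C/t^2 .$$

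The use of both operator and Hilbert–Schmidt norms is modeled on the theory of regular Gaussian sequences [13].

*Proof.* Consider the block of the Gram matrix with index sets $(-m,0]$ and $(k,k+m]$, where $k\ge m$. By (4), it is a product $B'H_{k,t}B$ with $\|B\|,\|B'\|\le\lambda_m^{1/2}$, plus a matrix with entries $O(\beta_m)$. Since $m\beta_m\le C$, its operator norm is at most $\|H_{k,t}\|\lambda_m+C$. Its Hilbert–Schmidt norm is at most $\lambda_m+C$.

Let $R=4^8$. By (5) and (6), we can choose $A$ so that $\|H_{k,t}\|\le1/R$ for $k\ge m_0$. For $m\ge m_0$, split the Gram matrix of size $Rm$ into $R^2$ blocks. The diagonal blocks and their neighbors have norm at most $\lambda_m$. The others have norm at most $\lambda_m/R+C$. Thus $\lambda_{Rm}\le4\lambda_m+C$. Together with $\lambda_{m_0}\le Cm_0$ and monotonicity, this proves the first claim.

The Hilbert–Schmidt bound with $k=m$ reads
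$$\sum_l(m-|l-2m|)^+\,|\phi_l^{aa}|^2\le(\lambda_m+C)^2 .$$
Divide by $m^2$ and sum over $m\ge m_0$. On the left, each $l\ge3m_0$ receives a coefficient of at least $c$. The right side sums to at most $Cm_0$. The terms with $l<3m_0$ contribute at most $Cm_0$ as well. ∎

We now average over shifts, as in van der Corput's inequality. Let $L=\lfloor N/4\rfloor$ and $m=N-L$. Every interval $(-j,N-j]$ with $1\le j\le L$ contains $(0,m]$. Define
$$D_j=S(-j,0]+S(m,N-j],\qquad\nu(x)=\frac1L\sum_{j=1}^La(U_{-j})b(U_{N-j})1_{\{D_j=x\}},$$
$$\pi_m(x)=\mathbb P(S_m=x\mid\mathcal P_0\vee\mathcal G_m),\qquad P_N(x)=\mathbb E\big[a(U_0)b(U_N)1_{\{S_N=x\}}\big].$$
By stationarity,
$$P_N=\mathbb E[\pi_m*\nu]. \tag{12}$$
Each summand of $\hat\nu(t)$ is a $\mathcal P_0$-measurable factor times a $\mathcal G_m$-measurable factor. Decoupling, the Cauchy–Schwarz inequality and Lemma 3.4 give
$$\mathbb E|\hat\nu(t)|^2\le\frac2L\sum_{l\ge0}|\phi_l^{aa}(t)\phi_l^{bb}(t)|+C\beta_m\le\frac C{Nt^2},\qquad0<|t|\le\pi. \tag{13}$$
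In particular, (12) yields $|\phi_N(t)|^2\le\min(1,C/(Nt^2))$. Hence
$$\int_{-\pi}^\pi|\phi_N(t)|^2dt\le CN^{-1/2}. \tag{14}$$

### 3.3. The Conditional Law of a Block Sum

**Lemma 3.5.** *Let $0<s<2+2\delta$. For all $m$,*

*(a) $\mathbb E|\pi_m|_{s+1}^{s+1}=\mathbb E[\pi_m(S_m)^s]\le Cm^{-s/2}$;*

*(b) $\mathbb E\|\hat\pi_m\|_{I_\tau}\le C\tau^s$ for $m^{-2/5}/2\le\tau\le1$.*

*Proof.* We may assume that $m$ is large. Put $\varepsilon=1-s/(2+2\delta)$, and fix an integer $q$ with $q\min(\varepsilon,\delta)\ge s$. For $m^{-1/2}\le\tau\le1$, let
$$k=\lceil\tau^{-s/(1+\delta)}\rceil,\qquad l=\lfloor m/(10q)\rfloor.$$
Then $\beta_k\le C\tau^s$, $\tau\sqrt k\le C\tau^\varepsilon$ and $k\le l$.

Place $2q$ *cells* in $(0,m]$, at mutual distance at least $l$. Each cell consists of a block of length $l$ with a margin of length $k$ on either side. Let $G_j$ be the centered sum over the two margins of cell $j$.

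For any fixed set of cells, their block sums can be replaced by independent copies that are independent of everything outside these cells. By decoupling and maximal coupling (cf. [3]), the replacement fails with probability at most $C\tau^s$.

(a) Call a cell good if $|G_j|\le1/\tau$. By Chebyshev's inequality and decoupling, the probability that fewer than two cells are good is at most $C\tau^{2\varepsilon(2q-1)}+C\beta_k\le C\tau^s$.

Let $\mathcal A\subset\mathbb Z$ be a $\mathcal P_0\vee\mathcal G_m$-measurable random set. Suppose that $S_m\in\mathcal A$ and that two given cells are good. Then the sum over their two blocks lies in a set of at most $C|\mathcal A|/\tau$ integers, and this set is determined outside the two cells. After the replacement, that sum has atoms of size at most $Cm^{-1/2}$, by (14). Summing over pairs of cells gives
$$\mathbb P(S_m\in\mathcal A)\le C\tau^s+\frac{C_1\mathbb E|\mathcal A|}{\tau\sqrt m},\qquad C_1\ge1 .$$
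Take $\mathcal A=\{x:\pi_m(x)>2C_1/(\tau\sqrt m)\}$. The last term is then at most half of the left side. Hence
$$\mathbb P\big(\sqrt m\,\pi_m(S_m)>2C_1/\tau\big)\le C\tau^s.$$
For $\tau<m^{-1/2}$, this event is empty. Using the tail bound with a slightly larger $s$ proves (a).

(b) We may assume that $\tau$ is small. Put $\zeta_j=e^{itG_j}-1$ and expand
$$e^{itS_m^\circ}=e^{it(S_m^\circ-\sum_jG_j)}\sum_{J\subset\{1,\dots,2q\}}\ \prod_{j\in J}\zeta_j .$$
A term with $|J|\ge q$ has expected norm at most $C(\tau\sqrt k)^q+C\beta_k\le C\tau^s$.

A term with $|J|<q$ does not involve the margins of some $q$ cells. Replace their block sums. The conditional expectation of the term given $\mathcal P_0\vee\mathcal G_m$ then has expected norm at most $C\tau^s+C\|\phi_l\|_{I_\tau}^q$. Since $l\tau^2\ge c\tau^{-1/2}$, Lemma 3.3(b) gives $\|\phi_l\|_{I_\tau}\le C\tau^\delta$. ∎

The last lemma provides the improvement from $O(N^{-1/2})$ to $o(N^{-1/2})$.

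**Lemma 3.6.** *For every $t_0>0$, we have $\int_{t_0\le|t|\le\pi}|\phi_N^{ab}(t)|^2dt=o(N^{-3/2})$.*

*Proof.* Write $\|\cdot\|$ for the $L^2$-norm on this set of frequencies. Fix $k$, and let $\mathbb E^*$ refer to the gap $(0,k]$. For large $N$, put $F_t=L^{-1}\sum_{j=1}^Lg_jg_j'$, where
$$g_j=a(U_{-L-j})e^{itS(-L-j,0]},\qquad g_j'=b(U_{N-L-j})e^{itS(k,N-L-j]}.$$
Then $|\phi_N^{ab}(t)|=|\mathbb E[e^{itS_k}F_t]|$. We claim that every random variable $\Theta$ with $|\Theta|\le1$ satisfies
$$\begin{aligned}\|\mathbb E[\Theta e^{itS_k}F_t]\|^2&\le CN^{-3/2}(\mathbb E|\Theta|)^{1/2},\\ \|\mathbb E^*[\Theta F_t]\|^2&\le CN^{-3/2}(\mathbb E^*|\Theta|)^{1/2},\end{aligned} \tag{15}$$
with $C$ independent of $k$.

Let $W=S(-L,0]$, and let $\pi$ be its conditional law given $\mathcal E=\mathcal P_{-L}\vee\mathcal G_0$. The variable $e^{-itW}e^{itS_k}F_t$ is $\mathcal E$-measurable, and its second moment is at most $C/N$ by (13). By Cauchy–Schwarz and Parseval, the first left side in (15) is at most
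$$\frac CN\,\mathbb E\sum_x\big|\mathbb E(\Theta1_{\{W=x\}}\mid\mathcal E)\big|^2\le\frac CN\,\mathbb E\big[|\Theta|\,\pi(W)\big].$$
Cauchy–Schwarz and Lemma 3.5(a) with $s=2$ give the first bound.

Under $\mathbb P^*$, condition on $\mathcal P_{-L}$ and $\omega^+$ instead. The computation (13) remains valid. The conditional law of $W$ is now $\mathbb E(\pi\mid\mathcal P_{-L})$, which inherits the bound on $\mathbb E|\pi|_3^3$ by Jensen's inequality. This proves (15).

Now apply (4). By (15), its last term has norm at most $CN^{-3/4}\beta_k^{1/4}$. By martingale convergence, each $h_y$ is an $L^1(\mathbb P^*)$-limit of $[0,1]$-valued finite sums of products $g(\omega^-)g'(\omega^+)$. By (15), replacing $h_y$ by such a sum costs an arbitrarily small multiple of $N^{-3/4}$. For each fixed product, the first bound of Lemma 3.4 gives, uniformly in $t_0\le|t|\le\pi$,
$$|\mathbb E^*[gg'F_t]|\le\frac1L\Big(\sum_j|\mathbb Egg_j|^2\Big)^{1/2}\Big(\sum_j|\mathbb Eg'g_j'|^2\Big)^{1/2}=O(N^{-7/8}).$$
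Thus $\limsup_N N^{3/4}\|\phi_N^{ab}\|\le C\beta_k^{1/4}$. Let $k\to\infty$. ∎

### 3.4. Proof of Theorem 3.1

We first show, still for the reduced scores, that
$$|P_N-q_N|_1=o(N^{-\delta/2}),\qquad q_N(x)=\frac{\varphi(z)}{\sigma\sqrt N}\Big[1+\frac{\kappa(z^3-3z)}{6\sigma^3\sqrt N}+\frac{(\mu_a^++\mu_b^-)z}{\sigma\sqrt N}\Big]. \tag{16}$$

Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. In this proof, $\tau$ and $u$ are powers of two. Put $\chi_\tau(t)=\chi(t/\tau)-\chi(2t/\tau)$ for $\tau\le1$, and $\chi_2=1-\chi$ on $[-\pi,\pi]$. Choose a power of two $\tau_N\in[N^{-2/5},2N^{-2/5})$. Then
$$P_N=P_N^{\rm low}+\sum_{\tau_N<\tau\le2}P_{N,\tau},$$
where the pieces have Fourier series $\chi(t/\tau_N)\hat P_N$ and $\chi_\tau\hat P_N$.

*Step 1: low frequencies.* Choose a power of two $\tau'\in[N^{-1/2},2N^{-1/2})$, and write $\chi(t/\tau_N)=\chi(t/\tau')+\sum_{\tau'<\tau\le\tau_N}\chi_\tau(t)$. By (9) and Lemma 3.3, replacing $\phi_N^{ab}$ by $\gamma_N^{ab}$ changes $P_N^{\rm low}$ in $\ell^1$ by at most
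$$o(N^{-\delta/2})+C\sum_{\tau'<\tau\le\tau_N}\Big(\frac{\varepsilon_\tau}{N\tau^2}+\tau^{4\delta/3}\Big)=o(N^{-\delta/2})+O(N^{-8\delta/15}).$$
After the substitution $t=y/\sqrt N$, the function $\chi(t/\tau_N)\gamma_N^{ab}(t)$ equals
$$e^{-\sigma^2y^2/2}\Big(1+\frac{iy(\mu_a^++\mu_b^-)-i\kappa y^3/6}{\sqrt N}\Big)$$
up to an error which, together with its second derivative, is $O(1/N)$ in $L^1(dy)$. By Fourier inversion, the corresponding sequence differs from $q_N(x)$ by at most $CN^{-3/2}(1+z^2)^{-1}$. Hence $|P_N^{\rm low}-q_N|_1=o(N^{-\delta/2})$.

*Step 2: remote values.* By (3) and the decay of the inverse transform of $\chi(t/\tau_N)$, both $P_N$ and $P_N^{\rm low}$ have $\ell^1$-mass $o(N^{-\delta/2})$ on $|x-N\mu|>\sqrt N\log^2N$. The other integers are covered by the sets
$$B_1=\{|x-N\mu|\le2\sqrt N\},\qquad B_u=\{u\sqrt N<|x-N\mu|\le2u\sqrt N\}\quad(2\le u\le\log^2N).$$

*Step 3: high frequencies.* Let $\tau_N<\tau\le2$ and $m=N-L$. Define random sequences $\nu'$ and $\Pi_\tau$ by
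$$\nu'(x)=\nu(x)-\nu(x-1),\qquad\hat\Pi_\tau(t)=\frac{\tau\chi_\tau(t)}{1-e^{it}}\,\hat\pi_m(t).$$
Thus $\Pi_\tau$ is the convolution of $\pi_m$ with a kernel bounded by $C_q\tau(1+\tau|x|)^{-q}$ for every $q$. By (12),
$$P_{N,\tau}=\tau^{-1}\mathbb E[\Pi_\tau*\nu'].$$
By (13), $\mathbb E|\hat\nu'(t)|^2\le C/N$ for all $t$. So Parseval and Cauchy–Schwarz give, for every random sequence $F$,
$$\big|\mathbb E[F*\nu']\big|_2^2\le CN^{-1}\,\mathbb E|F|_2^2 . \tag{17}$$

For $u=1$, take $F=\Pi_\tau$. For $u\ge2$, let $F(y)=\Pi_\tau(y)$ if
$$\max_j|D_j-L\mu|>u\sqrt N/4\quad\text{or}\quad|y-m\mu|>u\sqrt N/2,$$
and let $F(y)=0$ otherwise. For large $N$, we have $\Pi_\tau*\nu'=F*\nu'$ on $B_u$.

By (3), the kernel bound and $u\le\log^2N$, we have $\mathbb E|F|_1\le C_qu^{-q}$ for every $q$. By Lemma 3.5(b) and (9), we also have $\mathbb E|F|_1\le C\tau^{s'}$ for every $s'<2+2\delta$; for $\tau=2$ this is trivial. Put $s=2+3\delta/2$. A weighted geometric mean of the two bounds gives
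$$\mathbb E|F|_1\le C\tau^su^{-4}.$$
Young's inequality and Lemma 3.5(a) give $\mathbb E|F|_{s+1}^{s+1}\le CN^{-s/2}$. By Hölder's inequality on $\Omega\times\mathbb Z$,
$$\mathbb E|F|_2^2\le(\mathbb E|F|_1)^{1-1/s}\big(\mathbb E|F|_{s+1}^{s+1}\big)^{1/s}\le C\tau^{s-1}u^{-2}N^{-1/2}.$$
Since $|B_u|\le Cu\sqrt N$, Cauchy–Schwarz and (17) yield
$$\sum_{x\in B_u}|P_{N,\tau}(x)|\le CN^{-1/2}\,\tau^{(3\delta-2)/4}\,u^{-1/2}. \tag{18}$$

If $\delta<1$, the sum of (18) over $u$ and $\tau>\tau_N$ is at most
$$CN^{-1/2}\max\big(1,N^{(2-3\delta)/10}\big)\log N=o(N^{-\delta/2}).$$
If $\delta=1$, the numbers $\tau^{1/4}u^{-1/2}$ are summable over all $\tau\le2$ and $u\ge1$. For fixed $\tau$ and $u$, the left side of (18) is at most $C(u\sqrt N)^{1/2}|P_{N,\tau}|_2$, which is $o(N^{-1/2})$ by Lemma 3.6. By dominated convergence, the whole sum is $o(N^{-1/2})$. This proves (16).

*Step 4: the original scores.* We restore the tildes, so that
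$$S_N=c_0N+U_N-U_0+d\tilde S_N,\qquad\mu=c_0+d\tilde\mu,\qquad\sigma=d\tilde\sigma.$$
Also $\kappa=d^3\tilde\kappa$. For $\delta=1$, this follows from $\mathbb E[(\tilde S_N^\circ)^2U_j^\circ]=o(N)$ for $j\in\{0,N\}$. To see that estimate, delete the $k=\lceil\sqrt N\rceil$ summands next to $j$, at cost $O(N^{3/4})$. By (2), the remaining covariance is at most $C\beta_k^{1/2}N$.

Apply (16) with $a=1_{\{y\}}/p_y$ and $b=1_{\{y'\}}/p_{y'}$. For $x=c_0N+y'-y+d\tilde x$, we have $\tilde z=z-(y'-y)/(\sigma\sqrt N)$. Telescoping gives
$$d(\mu_a^++\mu_b^-)+y'-y=M^+(y)+M^-(y').$$
Expand $q_N(\tilde x)$ around $z$, multiply by $p_yp_{y'}$, and sum over $y'-y\equiv x-c_0N\pmod d$. The result is $Q_N(x)$, up to an error $O(1/N)$ in $\ell^1$. ∎

## 4. Examples: Optimality of the Rate

### 4.1. Binary Sequences as Coincidence Indicators

**Lemma 4.1.** *Let $(\varepsilon_j)$ be a stationary $\pm1$ sequence with coefficients $\beta_k$. There is a stationary pair $(X,Y)$ with $\beta(2k)\le\beta_k+C2^{-k}$ whose patterns of length $2$ coincide at time $j$ exactly when $\varepsilon_j=1$.*

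*Proof.* Let $(x_j)$ be independent fair signs, independent of $(\varepsilon_j)$, and put $y_j=x_j\varepsilon_j$. Let $X_{j+1}$ be $x_j$ times the length of the run of equal signs of $x$ ending at $j$. Define $Y$ from $y$ in the same way. Then $X_{j+1}-X_j$ has sign $x_j$, and $Y_{j+1}-Y_j$ has sign $y_j$. Moreover, $(X_j,Y_j)_{j\ge2k}$ is determined by $(x_j,\varepsilon_j)_{j\ge k}$ unless $x$ or $y$ is constant on $[k,2k)$. That event has probability at most $C2^{-k}$. ∎

### 4.2. Lower Bounds

**Theorem 4.2.** *Let $\delta>0$ and $\delta'>\min(\delta,1)$. There is a stationary pair $(X,Y)$ with $\sum\ell^\delta\beta(\ell)<\infty$ whose coincidence count for $n=2$ has $\sigma>0$ and*
$$\limsup_{N\to\infty}N^{\delta'/2}\sum_x|\mathbb P(S_N=x)-Q_N(x)|=\infty .$$
*If $\delta'>1$, one can arrange that $\beta(\ell)\le C\exp(-c\ell^c)$.*

The first construction below is a standard renewal example. The second is inspired by Shearer's hard-core measure [21].

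*Proof.* By Lemma 4.1, it suffices to construct a binary sequence.

**The case $\delta<1$.** Choose $\delta<r<\min(\delta',1)$. Let $(V_j)$ be the stationary Markov chain that moves from $v\ge1$ to $v-1$, and from $0$ to $v\ge0$ with probability proportional to $(v+1)^{-3-r}$. Put $\xi_j=1_{\{V_j=0\}}$. The return time to $0$ has finite positive variance, so $\sigma>0$.

The return time and the stationary hitting time of $0$ have finite moments of order $1+\delta$. Hence so does the meeting time of two independent stationary copies [15, Chapter II]. This gives $\sum k^\delta\beta_k<\infty$.

Let $x=\sqrt N\log N$. For $N/4\le j\le N/2$, let $E_j$ be the event that $V_j=0$, that $\mu V_{j+1}\in[4x,8x]$, and that the parts of $S_N^\circ$ before and after this excursion are both at most $x$. The Markov property and Chebyshev's inequality give
$$\mathbb P(E_j)\ge cx^{-2-r},\qquad\mathbb P(E_j\cap E_{j'})\le Cx^{-4-2r}\quad(j\ne j').$$
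By Bonferroni's inequality, $\mathbb P(S_N^\circ\le-2x)\ge cN^{-r/2}(\log N)^{-3}$. The mass of $|Q_N|$ on this set is $O(1/N)$, which proves the claim.

**The case $\delta'>1$.** This covers all $\delta\ge1$.

*Construction.* Fix $\eta\in(0,\frac12)$ with $1+2\eta<\delta'$. Let $N_0=1$, let $N_1$ be large, and put $N_{i+1}=2^{N_i}$ and $\vartheta_i=N_i^{-1/2-\eta}$ for $i\ge1$. The constants below do not depend on $N_1$. Give the sites of $\mathbb Z$ i.i.d. colors in $\mathbb N$, with $\mathbb P(\text{color}>i)=1/N_i$.

An *$i$-segment* is a maximal interval without colors above $i$. An *$i$-rod* is an interval of $N_i$ sites inside an $i$-segment whose two end sites have color $i$. Write $\varepsilon_I=\prod_{j\in I}\varepsilon_j$. For an interval $J$ inside an $i$-segment, put
$$D_J=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\vartheta_i\varepsilon_I .$$
The sum runs over all families $\mathcal I$ of disjoint $i$-rods in $J$, including the empty family.

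For $i=1,2,\dots$ in turn, draw the signs of color $i$ given the colors and the signs of lower color. Do this independently in the different $i$-segments $J$, with density proportional to $D_J^+$ relative to fair signs. The resulting sequence is stationary. Put $\xi_j=1_{\{\varepsilon_j=1\}}$.

*The densities.* Call $J$ short if $|J|\le N_i^{1+\eta}$. A given site lies in a long $i$-segment with probability at most $Ce^{-cN_i^\eta}$.

Let $J$ be short, and let the signs of color $i$ be fair. A family of rods is determined by the sites of color $i$ that it covers. So the terms of $D_J$ are orthogonal, and
$$\mathbb ED_J=1,\qquad\mathbb E(D_J-1)^2\le(1+\vartheta_i^2)^{|J|}-1\le2N_i^{-\eta}.$$
Adding a site $j$ on the right of $J$ changes $D_J$ only if a rod $I\subset J\cup\{j\}$ ends at $j$. The change is then $\vartheta_i\varepsilon_ID_{J\setminus I}$. Thus $D_J$ is a martingale in the right endpoint, with increments at most $2\vartheta_i$ until it leaves $[\frac12,\frac32]$. Azuma's inequality gives $\mathbb P(D_J<0)\le2e^{-cN_i^\eta}$. Consequently, for short $J$, the sampling density is
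$$\text{within }Ce^{-cN_i^\eta}\text{ of }D_J\quad\text{and within }CN_i^{-\eta/2}\text{ of }1\quad\text{in }L^1. \tag{19}$$

*Mixing.* Given $k\ge2$, choose $i$ with $N_{i-1}^2\le k<N_i^2$. Except with probability $Ce^{-c\sqrt k}$, both halves of $(0,k]$ contain a site of color at least $i$. Mark the first such site in each half. Consider the modified construction in which the marked sites get color $\infty$. Given that both marks exist, it makes the signs to the left and to the right of $(0,k]$ independent.

We couple the two constructions at the unmarked sites, one color at a time.

- For colors below $i$, they agree.
- For color $i$, averaging $D_J$ over the marked signs removes all families covering a mark. What remains is the product of the $D$'s of the pieces. By (19), the coupling fails with probability at most $Ce^{-cN_i^\eta}$.
- For a color $l>i$, only segments containing a mark differ. By (19), the coupling fails with probability at most $CN_l^{-\eta/2}$.

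These bounds absorb the probability that a long segment meets $(0,k]$. Hence
$$\beta_k\le C\big(e^{-c\sqrt k}+e^{-cN_i^\eta}+N_{i+1}^{-\eta/2}\big)\le C\exp(-ck^{\eta/2}).$$
By (19), the law of any two signs is within $CN_1^{-\eta/2}$ of that of independent fair signs. Together with the mixing bound, this gives $\sigma>0$ for large $N_1$.

*Parity.* Let $I=(0,N_i]$ with $i$ large, and distinguish cases by the highest color in $I$. The event that it is below $i$ has probability at most $e^{-N_i/N_{i-1}}$. The event that it is above $i$ contributes $O(e^{-cN_i^\eta})$ to $\mathbb E\varepsilon_I$, by (19).

If the highest color is $i$, let $J$ be the $i$-segment containing $I$. A family contributes to the fair-sign average of $\varepsilon_ID_J$ only if it covers exactly the sites of color $i$ in $I$. Its rods then have both ends in $I$, so the family is $\{I\}$. Therefore
$$\big|\mathbb E(-1)^{S_{N_i}}\big|=\vartheta_i\,\mathbb P(I\text{ is an $i$-rod})+O(e^{-cN_i^\eta})\asymp\frac{N_i^{-1/2-\eta}}{\log^2N_i}. \tag{20}$$

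By Poisson summation, $\sum_x(-1)^xQ_N(x)=\pm w^*+O(e^{-cN})$, where $w^*$ is the mean of $(-1)^yw(y)$ over a period. Theorem 3.1 and (20) force $w^*=0$. So the approximation error at $N_i$ is at least of the order in (20). Since $1/2+\eta<\delta'/2$, the claim follows. ∎

## 5. Summary and Conclusions

We have strengthened the central limit theorem of [20] to an approximation in total variation, under a weaker mixing assumption. It covers the coincidence count and every other integer-valued pattern score. Under $\sum\ell\beta(\ell)<\infty$, the periodically weighted normal approximation has error $O(N^{-1/2})$, and the leading constant is explicit.

Under $\sum\ell^\delta\beta(\ell)<\infty$, the best error exponent for the Edgeworth approximation is $\min(\delta,1)/2$. By (20), adding terms of order $1/N$ does not improve this exponent in general, even under mixing faster than every polynomial.

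The results concern a single linear statistic. Joint laws of several pattern counts, the nonlinear standardized coefficient of [20], and studentized statistics are not treated here.
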